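# Certifying Global Maxima on a Level Set: Exponential Convergence of a Sum-of-Squares Hierarchy

Claude

*Autonomous unpublished manuscript*

We consider the maximization of a polynomial over a compact connected set given by an Archimedean system of polynomial inequalities. Hiriart-Urruty and Ledyaev showed that global optimality can be decided on a level set. We study an algebraic counterpart of their principle, an identity proving that a level set misses the constraint set. It uses the sums of squares of Lasserre's relaxation, no products of constraints, and one additional polynomial multiplier. We prove that degree $O(\log(1/\varepsilon))$ locates the maximum within $\varepsilon$, with no regularity assumption, whereas Lasserre's relaxation may need degree of order $\varepsilon^{-1/2}$. Up to an additive constant depending on the problem, the bound involves only the active constraints and an error-bound exponent. For $m$ constraints of degree at most three and exponent one, the worst-case coefficient of $\log(1/\varepsilon)$ lies between constant multiples of $m$ and $m\log m$, even for convex quadratic functions over convex bodies. Next we show that a degree independent of $\varepsilon$ suffices in the plane, with two constraints, and for convex polynomials over polytopes.

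## 1. Characterizing the global maxima of a polynomial by identities on a level set

Let $f,g_1,\dots,g_m$ be real polynomials in $x=(x_1,\dots,x_n)$, the $g_i$ being nonconstant. Suppose that
$$C=\{x\in\mathbb R^n : g_1(x)\ge0,\dots,g_m(x)\ge0\}$$
is nonempty. We write $Q_r$ for the set of polynomials $\sigma_0+\sum_i\sigma_ig_i$ in which the $\sigma_i$ are sums of squares and every term has degree at most $r$, and $Q$ for the union of the $Q_r$.

The description of $C$ is *Archimedean* if $R^2-|x|^2\in Q$ for some $R$. Then $C$ is compact, and every polynomial $p$ satisfies $H-p\in Q$ for some constant $H$ [16]. Adding a redundant ball constraint makes any description of a compact set Archimedean. We put $f^*=\max_Cf$. The letter $c$ denotes positive absolute constants, not always the same.

When $f$ and $C$ are convex, Strekalovsky (see [20]) characterized a global maximum $\bar x$ by a first order condition at all points of the level set of $f$ through $\bar x$. Hiriart-Urruty and Ledyaev [7] proved that the points of this level set lying in $C$ are enough, provided $f(\bar x)>\inf_Cf$. They also observed that a principle of this kind rests on connectedness alone. These conditions concern infinitely many points. It is natural to ask whether the restriction to one level set also shortens a *finite* proof of optimality.

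The standard finite proof that $f\le\alpha$ on $C$ is the one in Lasserre's hierarchy [11]:
$$\alpha-f\in Q_r. \tag{1}$$
By Putinar's theorem [17], (1) holds for some $r$ if the description is Archimedean and $\alpha=f^*+\varepsilon$ with $\varepsilon>0$. The first polynomial bound on $r$ in terms of $1/\varepsilon$ for general descriptions is in [2]. Zhao and Gan [22] recently obtained $r=O(\varepsilon^{-1/2}\log^2(1/\varepsilon))$ and showed that this is sharp in the worst case; see also [4]. Stengle [19] had found that degree of order $\varepsilon^{-1/2}$ can be needed to maximize $x^2$ over an interval. Finite or exponential convergence is known under local optimality conditions [14, 1].

We replace (1) by a statement about one level set. A *level-set identity of degree $r$ at level $\alpha$* is an equality
$$-1=\sigma_0+\sum_{i=1}^m\sigma_ig_i+q\,(f-\alpha), \tag{2}$$
where the $\sigma_i$ are sums of squares, $q$ is an arbitrary polynomial, and every term has degree at most $r$. It shows that $f\ne\alpha$ on $C$. If $C$ is connected and one point of $C$ lies below the level $\alpha$, then all of $C$ does.

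Searching for (2) is a semidefinite feasibility problem with the same matrix blocks as (1). Moreover, (1) gives (2), with $q$ constant, at every higher level. Formulations with an equality constraint of this kind are used in control theory [18].

Let $r(\varepsilon)$ be the least degree of a level-set identity at level $f^*+\varepsilon$. Let $I$ be the set of indices $i$ such that $g_i$ vanishes at some global maximum, and put
$$s=|I|,\qquad \Delta=\sum_{i\in I}\deg g_i .$$
Finally, let $\theta\ge1$ and $\kappa>0$ be such that
$$f(x)\le f^*+\kappa\,\max\{0,-g_1(x),\dots,-g_m(x)\}^{1/\theta} \tag{3}$$
near the set of global maxima. When $C$ is compact, such numbers always exist, by the Łojasiewicz inequality.

**Theorem 1.1.** *Assume that the description of $C$ is Archimedean, and put $\Lambda=c\,\theta\Delta\log(s+2)$ for a suitable absolute constant $c$. There is a constant $K$, depending on $f$ and the $g_i$, such that*
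$$r(\varepsilon)\le K+\Lambda\log(1+1/\varepsilon)\qquad\text{for all }\varepsilon>0. \tag{4}$$
*Assume moreover that $C$ is connected, and let $\bar x\in C$. Then $\bar x$ is a global maximum of $f$ on $C$ if and only if every level $\alpha>f(\bar x)$ admits a level-set identity. In any case, the infimum $\alpha_r$ of the levels $\alpha>f(\bar x)$ admitting an identity of degree $r$ satisfies, for some constant $K'$ and all large $r$,*
$$0\le\alpha_r-f^*\le K'e^{-r/\Lambda}. \tag{5}$$
*If $s=0$, the right-hand side of (5) is to be read as $0$.*

Three comments precede the proof.

- One can take $\theta=1$ if the $g_i$ are affine, if they are concave and have a Slater point, or if the Mangasarian–Fromovitz condition holds at the global maxima. The rate $1/\Lambda$ then depends neither on $n$ nor on the degree of $f$. Bisection on $\alpha$ attains the accuracy (5).
- If all $2^m$ products of the $g_i$ are allowed in (2), a degree independent of $\varepsilon$ suffices. This is the Positivstellensatz hierarchy [15]. Theorem 1.1 says that all these products can be removed at an additive logarithmic cost. The proof in [22] also removes the products from a Positivstellensatz identity, but it has no multiplier $q$ at its disposal and pays a power of $1/\varepsilon$.
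- The constant $K$ contains the general degree bound of [12], so our estimate for it is very large. Theorem 3.2 gives a fully explicit bound for convex quadratic functions over polytopes.

We need a form of the rational approximation of $|t|$ due to Zolotarev and Newman [13]. Only a *fixed relative* error is required. This is why the degree is linear in $\log(1/\delta)$.

**Lemma 1.2.** *Let $0<\eta,\delta\le1/2$. There are polynomials $A(t),B(t)$, each a polynomial in $t^2$ with positive coefficients, such that*
$$\deg B<\deg A\le c\log(1/\eta)\log(1/(\eta\delta)),\qquad |tB(t)-A(t)|\le\eta A(t)\ \text{ on }[\delta,1].$$

**Proof.** Put $h=\pi^2/\log(10/\eta)$ and $T=\log(12/\eta)$. Poisson's formula gives
$$\frac h\pi\sum_{j\in\mathbb Z}\operatorname{sech}(jh-y)=1+2\sum_{l\ge1}\operatorname{sech}(\pi^2l/h)\cos(2\pi ly/h).$$
This differs from $1$ by at most $4\sum_{l\ge1}(\eta/10)^l\le\eta/2$.

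Keep only the $j$ with $\log\delta-T\le jh\le T$. For $\log\delta\le y\le0$, the omitted terms add up to at most $\frac4\pi(1+h)e^{-T}\le\eta/2$. With $y=\log t$, the remaining sum is
$$t\cdot\frac{2h}\pi\sum_j\frac{e^{jh}}{t^2+e^{2jh}}=\frac{tB(t)}{A(t)},\qquad A(t)=\prod_j(t^2+e^{2jh}).$$
It has at most $1+(\log(1/\delta)+2T)/h$ terms. ∎

For a set $J$ of indices we write $b_J=\prod_{j\in J}b_j$, and similarly for other families.

**Lemma 1.3.** *Let $b_1,\dots,b_N$ be polynomials with $b_j-\delta_j\in Q_e$ and $1-b_j\in Q_e$, where $0<\delta_j\le1/2$. Let $\eta_j>0$ satisfy $\sum_j\eta_j\le1/3$. Let $k_j$ be the degree of $A$ in Lemma 1.2 for $(\eta_j,\delta_j)$, and put $\Gamma=\sum_jk_j\deg b_j$.*

*Then there is a polynomial $W$ of degree at most $3\Gamma$, equal to a positive constant plus a sum of squares, such that for every $J\subset\{1,\dots,N\}$*
$$Wb_J\in c_J+Q_{e+3\Gamma}\qquad\text{for some }c_J>0.$$

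**Proof.** Let $A_j,B_j$ be the polynomials of Lemma 1.2 evaluated at $b_j$. Each is a positive constant plus a sum of squares. Put
$$E_j=b_jB_j-A_j,\qquad \mathbf A=\prod_jA_j,\qquad W=\mathbf A^2\prod_jB_j .$$

By the Markov–Lukács theorem, a polynomial of degree at most $2k$ that is nonnegative on $[\delta,1]$ equals $\sigma+(t-\delta)(1-t)\sigma'$. Here $\sigma,\sigma'$ are sums of squares and both terms have degree at most $2k$. Also
$$(1-\delta)(t-\delta)(1-t)=(1-t)^2(t-\delta)+(t-\delta)^2(1-t).$$
Substituting $t=b_j$, we obtain $\eta_j^2A_j^2-E_j^2\in Q_{e+2k_j\deg b_j}$.

For a set $L$ of indices put $F_L=E_L\prod_{j\notin L}A_j$. Replace the factors $\eta_j^2A_j^2$, $j\in L$, by $E_j^2$ one at a time. Each replacement subtracts a square times $\eta_j^2A_j^2-E_j^2$. Hence $\eta_L^2\mathbf A^2-F_L^2\in Q_{e+2\Gamma}$. The identity
$$2\eta_L\mathbf A\,(\eta_L\mathbf A+F_L)=(\eta_L^2\mathbf A^2-F_L^2)+(\eta_L\mathbf A+F_L)^2$$
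then gives $\mathbf AF_L\in-\eta_L\mathbf A^2+Q_{e+2\Gamma}$.

Sum this over the nonempty sets $L\subset J$ and add $\mathbf AF_\emptyset=\mathbf A^2$. Since $\prod_j(1+\eta_j)\le3/2$, we get
$$\mathbf A\prod_{j\in J}(b_jB_j)\prod_{j\notin J}A_j\in\tfrac12\mathbf A^2+Q_{e+2\Gamma}.$$
Multiplication by the sum of squares $\prod_{j\in J}A_j\prod_{j\notin J}B_j$ turns the left-hand side into $Wb_J$. It turns $\frac12\mathbf A^2$ into a positive constant plus a sum of squares. ∎

**Proof of Theorem 1.1.** [The bound (4) holds]. Put $g_0=R^2-|x|^2\in Q$, and regard $0$ as an index outside $I$.

*Claim: there is $\gamma\in(0,1]$ such that, for $0<\delta\le\gamma$, we have $f\le f^*+\kappa\delta^{1/\theta}$ on the set*
$$\{x: g_i(x)\ge-\delta\ \ (i\in I),\quad g_i(x)\ge-\gamma\ \ (i\notin I)\}.$$

Otherwise there are numbers $\delta_k\le\gamma_k\to0$ and points $x_k$ violating the assertion. These points are bounded because $g_0(x_k)\ge-1$, so a subsequence converges to a global maximum. The $g_i$ with $i\ge1$, $i\notin I$ are positive there. For large $k$ in the subsequence, (3) therefore gives $f(x_k)\le f^*+\kappa\delta_k^{1/\theta}$, a contradiction.

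Now let $\alpha=f^*+\varepsilon$ and $\delta=\min\{\gamma,(\varepsilon/2\kappa)^\theta\}$. Choose $H\ge2$ and $e$, independent of $\varepsilon$, so that $g_i$ and $H-1-g_i$ belong to $Q_e$ for $0\le i\le m$. Put
$$b_i=(g_i+\delta)/H\quad(i\in I),\qquad b_i=(g_i+\gamma)/H\quad(i\notin I).$$
By the Claim, the system $b_0\ge0,\dots,b_m\ge0$, $f=\alpha$ has no real solution. The Positivstellensatz, in the form of [12, Theorem 1.4.2], gives
$$-1=\sum_J\sigma_Jb_J+q\,(f-\alpha) \tag{6}$$
with sums of squares $\sigma_J$. The degrees of all terms are bounded by a number $D$ depending only on $n$, $m$ and the degrees of the data.

Apply Lemma 1.3 with
$$(\eta_i,\delta_i)=\Big(\frac1{6s},\frac\delta H\Big)\quad(i\in I),\qquad(\eta_i,\delta_i)=\Big(\frac1{6(m+1)},\frac\gamma H\Big)\quad(i\notin I).$$
Then $\Gamma\le K_1+c\,\theta\Delta\log(s+2)\log(1+1/\varepsilon)$, with $K_1$ independent of $\varepsilon$. Multiplying (6) by $W$ gives
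$$-W\in Q_{D+e+3\Gamma}+Wq\,(f-\alpha).$$
Since $W$ is a positive constant plus a sum of squares, this yields a level-set identity of degree $D+e+3\Gamma$.

[The characterization holds]. If $\bar x$ is a global maximum, (4) provides an identity at every level above $f(\bar x)$. Conversely, when $C$ is connected, every level in $[f(\bar x),f^*]$ is attained on $C$ and so admits no identity. This proves the equivalence and the inequality $\alpha_r\ge f^*$. The rest of (5) follows from (4). ∎

**Remark 1.4.** If $q$ is required to be a sum of squares, (2) excludes $f\ge\alpha$ and connectedness is not needed. Degree $O(\log(1/\varepsilon))$ still suffices as $\varepsilon\downarrow0$. To see this, adjoin $f-\alpha$ to the generators of $Q$, and a suitable positive multiple of $f-\alpha+\varepsilon/4$ to the $b_i$. The coefficient obtained then involves $\deg f$. Example 3.4 shows that this restriction on $q$ can be a real loss.

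## 2. Showing that the exponential rate cannot be improved

For $m$ constraints of bounded degree and $\theta=1$, the coefficient of $\log(1/\varepsilon)$ in (4) is $O(m\log m)$. We now show that this is correct up to the factor $\log m$, already for the convex problems considered in [7].

**Theorem 2.1.** *For arbitrarily large $m$ there are a convex quadratic function $f$ and a convex body $C$ with the following properties. The body $C$ has an Archimedean description by $m$ polynomials of degree at most three, (3) holds with $\theta=1$, and*
$$r(\varepsilon)\ge c\,m\log(1/\varepsilon)\qquad\text{for all sufficiently small }\varepsilon>0.$$

The construction uses Tseitin's parity constraints on an expander, which Grigoriev [6] used to obtain degree bounds linear in the number of variables. To gain the factor $\log(1/\varepsilon)$, we combine them with measures whose moments imitate those of Stieltjes' log-normal distribution.

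**Proof.** There are $h>0$ and arbitrarily large 3-regular graphs $(V,E)$ in which every set $S$ of at most $|V|/2$ vertices has at least $h|S|$ outgoing edges [8]. Take such a graph, put $N=|E|$, and let $E_v$ be the set of edges at $v$. Choose signs $c_v$ with product $-1$, and put
$$P_v(w)=c_v\prod_{e\in E_v}w_e,\qquad w\in\mathbb R^E.$$
Since $\prod_vP_v=-\prod_ew_e^2$, we have $\min_vP_v\le0$ everywhere.

In the variables $(w,z)$, let $f=z+2|w|^2$ and define $C$ by
$$1-w_e^2\ge0\ \ (e\in E),\qquad P_v-f\ge0\ \ (v\in V),\qquad z+2N+2\ge0.$$
There are $m\le2N$ constraints, and the description is Archimedean. Each $P_v-f$ is concave for $w$ in the cube, so $C$ is a convex body. We have $f^*=0$. Since $f\le\max_v(f-P_v)$ everywhere, (3) holds with $\theta=\kappa=1$.

Substitute $z=\varepsilon-2|w|^2$ in an identity of degree $r$ at level $\varepsilon$. The $\sigma_i$ become sums of squares of polynomials in $w$ of degree at most $r$. The constraints become $P_v-\varepsilon$ and polynomials nonnegative on the cube. The identity is therefore impossible if some nonzero finite positive measure $M$ on $[-1,1]^E$ satisfies
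$$\int(P_v-\varepsilon)\,p^2\,dM\ge0\qquad\text{for all }v\in V\text{ and all }p\text{ with }\deg p\le r. \tag{7}$$
We construct such a measure, starting with one variable.

*Claim 1: let $0<\tau<1$. There is $\zeta\in(0,1)$ with the following property. For every large integer $k$, with $\rho=\zeta^{16k}$, there are finite positive measures $\mu$ on $[0,1]$ and $\nu$ on $[-1,1]$ such that $\mu$ has infinite support, $\nu$ is symmetric, and every polynomial $p$ of degree at most $k^2$ satisfies*
$$\Big|\int wp^2\,d\nu\Big|\le\tau\int wp^2\,d\mu, \tag{8}$$
$$\int p^2\,d(\nu+\mu)\le\rho^{-3}\int wp^2\,d\mu, \tag{9}$$
$$\int(\operatorname{pr}p)^2\,d\mu\le2\int p^2\,d\nu+\frac14\int p^2\,d\mu. \tag{10}$$
*Here $\operatorname{pr}$ is the orthogonal projection in $L^2(\mu)$ onto the polynomials of degree less than $k$.*

Choose $\zeta$ so that $\beta:=2\sum_{j\in\mathbb Z\setminus\{0\}}\zeta^{j^2/2}\le\tau/12$. Let $\lambda$ have mass $\zeta^{j^2/2}$ at the point $\rho^2\zeta^{-j}$, for $0\le j\le16k$. Its support lies in $[\rho^2,\rho]$ and its total mass is at most $2$. Let $\nu$ be the sum of $\lambda$ and its reflection, and let $\mu=\lambda+\rho^{8k}\,dw$ on $[0,1]$.

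For $0\le i\le16k$, the moment $m_i$ of $\lambda$ equals $\rho^{2i}\zeta^{-i^2/2}$ times a number in $[1,2]$. Hence, for $a\in\{0,1\}$ and $i,l<8k$,
$$m_{i+l+a}\le2\zeta^{(i-l)^2/2}\sqrt{m_{2i+a}\,m_{2l+a}} .$$
For $u=\sum_{i<8k}u_iw^i$ put $N_a(u)=\sum_iu_i^2m_{2i+a}$. The last inequality gives
$$\Big|\int w^au^2\,d\lambda-N_a(u)\Big|\le\beta N_a(u). \tag{11}$$
Applying (11) to $u(w)$ and to $u(-w)$, we find
$$\Big|\int wu^2\,d\nu\Big|\le2\beta N_1(u),\qquad\int|w|u^2\,d\nu\le3N_1(u).$$

Now let $\deg p\le k^2$ and $Y=\int wp^2\,d\mu$. Let $u$ be the part of $p$ of degree less than $8k$, and let $\|p\|$ be the maximum of $|p|$ on $[0,1]$. Markov's inequality bounds the $i$-th coefficient of $p$ by $(2k^4)^i\|p\|$. It also shows that $|p|\ge\|p\|/2$ on a subinterval of length $1/(4k^4)$, whence
$$\|p\|^2\le128k^8\int_0^1wp^2\,dw\le128k^8\rho^{-8k}Y.$$
On $[-\rho,\rho]$ we have $|p-u|\le2(2k^4\rho)^{8k}\|p\|$. Therefore $\int(p-u)^2\,d\nu=o(1)Y$ as $k\to\infty$, uniformly in $p$.

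By (11), $N_1(u)\le3Y$ for large $k$. It follows that
$$\Big|\int wp^2\,d\nu\Big|\le(6\beta+o(1))Y,\qquad\int|w|p^2\,d\nu\le10Y.$$
The first inequality gives (8). Since $|w|\ge\rho^2$ on the support of $\nu$, the second one gives $\int p^2d\nu\le10\rho^{-2}Y$. We also have $\int p^2d\mu\le(\rho^{-2}+128k^8)Y$, and (9) follows.

Finally, let $u=\operatorname{pr}p$. By (11), $\int u^2d\lambda\ge\frac12\rho^{4k}\sum_iu_i^2$. Thus $\rho^{8k}\int_0^1u^2\,dw\le\frac18\int u^2d\mu$ for large $k$. In terms of $L^2$ norms,
$$\|u\|_\mu^2=\int pu\,d\mu\le\|p\|_\lambda\|u\|_\mu+8^{-1/2}\|p\|_\mu\|u\|_\mu .$$
This gives (10) and proves Claim 1.

Write $\mu_+=\mu$, and let $\mu_-$ be its reflection. By symmetry, Claim 1 also holds for $\mu_-$, with $|w|$ in place of $w$ on the right-hand sides.

We next choose the signs. Put $c_0=h/4$ and $D=\lfloor c_0N\rfloor$, with $N$ so large that $D+3<hN/3$ and $D-2\ge c_0N/2$. If $U\subset E$ and $|U|\le D+3$, expansion shows that $(V,E\setminus U)$ has a component with more than half of the vertices. Pick a vertex $v^*$ in it.

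The set of $\xi\in\{\pm1\}^E$ with $P_v(\xi)=1$ for all $v\ne v^*$ is nonempty, because the graph is connected. Let $\pi_U$ be the law of the restriction to $U$ of a uniformly chosen element of this set. Changing the signs along a path avoiding $U$ shows that $\pi_U$ does not depend on $v^*$. Consequently:

- $\pi_U$ is the marginal of $\pi_{U'}$ whenever $U\subset U'$ and $|U'|\le D+3$;
- $P_v(\xi)=1$ almost surely under $\pi_U$ whenever $E_v\subset U$.

Define
$$M_{U,\xi}=\bigotimes_{e\in U}\mu_{\xi_e}\otimes\bigotimes_{e\notin U}\nu,\qquad M=\sum_{|U|\le D}\mathbb E_{\xi\sim\pi_U}M_{U,\xi}.$$
Let $k\ge D$ be large and $r=\lfloor k(D-2)/2\rfloor$, so that $r\le k^2$. Fix $v$ and a polynomial $p$ of degree at most $r$. For $U\subset E\setminus E_v$ with $|U|\le D$, put
$$T_U=\mathbb E_{\xi\sim\pi_{U\cup E_v}}\int|P_v|\,p^2\,dM_{U\cup E_v,\xi},\qquad S_j=\sum_{|U|=j}T_U .$$

*Claim 2: $S_j\le C_1S_{j-1}$ for $D-2\le j\le D$, where $C_1=\max\{1,16/c_0\}$.*

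Fix $U$ with $|U|=j$, fix $\xi$, and use the $L^2$ norm of the product measure $|P_v|M_{U\cup E_v,\xi}$. Expand $p$ in products of orthogonal polynomials of the measures $\mu_{\xi_e}$, $e\in U$. Every product that occurs has at most $r/k\le j/2$ factors of degree $k$ or more. Writing $\operatorname{pr}_e$ for the projection in the variable $w_e$, we obtain
$$\sum_{e\in U}\|\operatorname{pr}_ep\|^2\ge\tfrac j2\|p\|^2.$$
Apply (10) in each variable $w_e$, $e\in U$, and take expectations. This gives $T_U\le\frac8j\sum_{e\in U}T_{U\setminus\{e\}}$. Summing over $U$ yields $S_j\le\frac{8N}jS_{j-1}$, which proves Claim 2.

To finish, write each set occurring in $M$ as $U\cup L$, with $U\subset E\setminus E_v$ and $L\subset E_v$.

- If $L=E_v$, its contribution to $\int P_vp^2\,dM$ is $T_U$.
- For each of the seven other sets $L$, this contribution has absolute value at most $\tau T_U$. Indeed, by (8) the bilinear form $\int wpp'\,d\nu$ has norm at most $\tau$ for the inner product $\int|w|pp'\,d\mu_\pm$, and norms multiply under tensor products.
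- For every $L$, the contribution to $\int p^2\,dM$ is at most $\rho^{-9}T_U$, by (9).

Thus
$$\int(P_v-\varepsilon)p^2\,dM\ge\sum_{j\le D-3}S_j-(7\tau+8\varepsilon\rho^{-9})\sum_{j\le D}S_j .$$
By Claim 2, $\sum_{j\le D}S_j\le(1+3C_1^3)\sum_{j\le D-3}S_j$. Choose $\tau=1/(15(1+3C_1^3))$. Then $\tau$ and $\zeta$ are absolute constants, and (7) holds whenever $\varepsilon\le\tau\zeta^{144k}$. Taking the largest such $k$ gives $r(\varepsilon)\ge cN\log(1/\varepsilon)$ for small $\varepsilon$. ∎

The logarithm is already necessary in three variables. The functional in the next example is built from rapidly growing moments, a device found in [5].

**Example 2.2.** Let $f=(u-v)^2-w$, and describe $C\subset\mathbb R^3$ by the concave polynomials $u$, $v$, $w-u^2-v^2$, $1-w$. Then $f\le-2uv$ on $C$, and $f^*=0$. We show that there is no identity of degree $r$ at level $\varepsilon$ when $0<\varepsilon\le e^{-24r-11}$.

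After substituting $w=(u-v)^2-\varepsilon$, it suffices to find a linear functional $\mathcal L$ on $\mathbb R[u,v]$ with $\mathcal L(1)=1$ and $\mathcal L(gp^2)\ge0$ for all $p$ of degree at most $r$ and
$$g=1,\quad u,\quad v,\quad -2uv-\varepsilon,\quad 1+\varepsilon-(u-v)^2 .$$
For $a\in\mathbb N^2$ put $m_a=\exp\big(3|a|^2-(12r+8)(a_1+a_2)\big)$. Let $\mathcal L(u^{a_1}v^{a_2})=\chi_am_a$, where $\chi_a=-1$ if $a_1$ and $a_2$ are both odd, and $\chi_a=1$ otherwise. We have
$$m_{a+a'+b}=e^{-3|a-a'|^2}\sqrt{m_{2a+b}\,m_{2a'+b}},\qquad\sum_{a\in\mathbb Z^2\setminus\{0\}}e^{-3|a|^2}<\tfrac12 .$$
Let $p_a$ be the coefficients of $p$, and put $N_b=\sum_ap_a^2m_{2a+b}$. Then
$$|\mathcal L(u^{b_1}v^{b_2}p^2)-\chi_bN_b|\le N_b/2 .$$
Moreover, $N_b\le e^{-4}N_0$ when $b_1+b_2=2$, and $N_{(1,1)}\ge e^{-24r-10}N_0$. The five required inequalities follow.

## 3. Reaching the maximum with a bounded degree

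In several important cases the degree does not have to grow at all.

**Theorem 3.1.** *For all $n,m,d$ there is a number $D$ with the following property. Let $f$ and the $g_i$ have degree at most $d$, let $C$ be nonempty, and suppose that $f<\alpha$ on $C$. Then there is a level-set identity of degree $D$ at level $\alpha$ in each of the following cases:*

*(a) $n\le2$;*

*(b) $m\le2$;*

*(c) the $g_i$ are affine, $C$ is bounded, and $f$ is convex on $\mathbb R^n$.*

If $C$ is also compact and connected, it follows that $\alpha_D=f^*$. Example 2.2 shows that (a) does not extend to $n=3$, and that (c) does not extend to concave $g_i$.

The proof uses semiorderings in the manner of Jacobi and Prestel [9], where the special role of two constraints also appears. In (a), passing to the level set removes one dimension. In (c), the decisive inequality is the first order inequality on the level set that underlies [20] and [7].

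**Proof.** Suppose that no $D$ works in one of the three cases. The hypotheses, and the existence of an identity of a given degree, are first order properties of the coefficients. An ultraproduct of counterexamples therefore gives data over a real closed field $\mathbf R$ that satisfy the hypotheses and admit no identity of any degree.

The quadratic module $Q+(f-\alpha)\mathbf R[x]$ then omits $-1$. Enlarge it to a maximal quadratic module $S$ omitting $-1$. By [16, §5.1], $S\cap-S$ is a prime ideal, and $S$ induces a *semiordering* $\succeq$ on the fraction field $F$ of the quotient. This is a total order of the additive group of $F$, with $1\succ0$, whose nonnegative elements are stable under multiplication by squares. In particular, $F$ is formally real.

The image $\xi$ of $x$ satisfies $f(\xi)=\alpha$ and $g_i(\xi)\succeq0$ for all $i$. On the other hand, Tarski's transfer principle shows that
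$$\text{in every field ordering of }F,\text{ some }g_i(\xi)\text{ is negative.} \tag{12}$$

[Case (a)]. Since $f(\xi)=\alpha$, the field $F$ has transcendence degree at most one over $\mathbf R$. If $F=\mathbf R$, then $\succeq$ is its ordering, and this contradicts (12).

Otherwise we use Witt's theorem [16, §3.4]: over a real function field in one variable over a real closed field, a quadratic form of dimension at least three that is indefinite in every ordering has a nontrivial zero. By (12), this applies to the diagonal form with entries $1$, $1$ and the nonzero $g_i(\xi)$. But all these entries are $\succ0$, so no nontrivial zero exists.

[Case (b)]. We may assume $m=2$. Let $T$ consist of the elements $\sigma+\sigma'g_1(\xi)$, where $\sigma,\sigma'$ are sums of squares in $F$. This set is closed under multiplication, and its elements are $\succeq0$.

By (12) and the Artin–Schreier theory, $a+g_2(\xi)b=0$ for some $a\in1+T$ and $b\in T$. Since $a\succ0$, we have $b\ne0$, and therefore $ab\succ0$. This contradicts $ab=-g_2(\xi)b^2\preceq0$.

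[Case (c)]. Let $v$ range over the vertices of $C$. Consider the system
$$\lambda_v\succeq0,\qquad\sum_v\lambda_v=1,\qquad\sum_v\lambda_vv=\xi .$$
Fourier–Motzkin elimination is valid in the ordered $\mathbf R$-vector space $(F,\succeq)$. It reduces the solvability of this system to finitely many affine inequalities on $\xi$, all of which hold on $C$. By Farkas' lemma, they are nonnegative combinations of $1$ and the $g_i$. So the system has a solution.

In every field ordering of $F$, convexity gives
$$\langle\nabla f(\xi),\xi-v\rangle\ge\alpha-f(v)>0 .$$
Each $\langle\nabla f(\xi),\xi-v\rangle$ is thus a nonzero sum of squares in $F$. Hence $\sum_v\lambda_v\langle\nabla f(\xi),\xi-v\rangle\succ0$. But this sum is zero. ∎

The number $D$ above is not explicit. For the classical problem of maximizing a convex quadratic function over a polytope, Lemma 1.3 gives a bound nearly linear in the number of constraints, with no hidden additive constant.

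**Theorem 3.2.** *Let the $g_i$ be affine, with $C$ nonempty and bounded, and scale them so that $g_i\le1$ on $C$. Let $f$ be a convex quadratic function and $0<\delta\le1/2$. If $f<\alpha$ on $\{x: g_i(x)\ge-\delta\text{ for all }i\}$, there is a level-set identity at level $\alpha$ of degree at most*
$$c\,m\log(2m)\log(2m/\delta).$$

**Proof.** Choose generic numbers $\delta_i\in[\delta/2,\delta]$ and put $b_i=(g_i+\delta_i)/2$. Then $P=\{x:b_i(x)\ge0\text{ for all }i\}$ is a simple polytope on which $f<\alpha$. For a vertex $v$ of $P$, let $I(v)$ be its set of $n$ active indices, and put
$$\omega_v=\big|\det(\nabla b_i)_{i\in I(v)}\big|\prod_{i\notin I(v)}b_i .$$
These are the numerators of the Wachspress coordinates of $P$, and they satisfy
$$\sum_v\omega_v(x)\,(v-x)=0. \tag{13}$$
We recall the reason [10]. For $x$ interior to $P$, the polar of $P-x$ has one facet for each $v$, lying in the hyperplane $\langle\cdot,v-x\rangle=1$. The cone over this facet has volume $\omega_v(x)/(n!\prod_ib_i(x))$. So (13) is Minkowski's relation between the areas and normals of the facets. It extends to all $x$, being a polynomial identity.

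The polynomial $\beta_v(x)=f(v)-f(x)-\langle\nabla f(x),v-x\rangle$ is a sum of squares of affine functions. By (13),
$$\sum_v\omega_v\,\big(\alpha-f(v)+\beta_v\big)=(\alpha-f)\sum_v\omega_v . \tag{14}$$
Farkas' lemma shows that $b_i-\delta/4$ and $1-b_i$ belong to $Q_1$. Apply Lemma 1.3 with $\eta_i=1/(3m)$, so that $\Gamma\le c\,m\log(2m)\log(2m/\delta)$. After multiplication by $W$, the left-hand side of (14) is a positive constant plus an element of $Q_{3\Gamma+3}$. This is the required identity. ∎

For rational data, the standard bounds on vertices and on Hoffman's constant allow $\log(1/\delta)$ to be polynomial in the input length. They also separate distinct vertex values by a gap of polynomial bit length. Global optimality of a vertex is thus characterized by a single identity of polynomial degree. Nothing similar holds for (1), even in the plane. The next argument is in the spirit of the lower bounds in [19, 3].

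**Example 3.3.** For $0<\delta\le1/2$, let $C$ be the trapezoid described by $u$, $v$, $u+v-\delta$, $1-u-v$, and let $f=(u-v)^2-2(u+v)$. Then $f^*=\delta^2-2\delta$. By Theorem 3.1, $r(\varepsilon)$ is bounded independently of $\varepsilon$ and $\delta$. We show that (1) with $\alpha=f^*+\delta^2/2$ forces $r\ge c\delta^{-1/12}$.

Suppose that
$$\alpha-f=\sigma_0+u\sigma_1+v\sigma_2+(u+v-\delta)\sigma_3+(1-u-v)\sigma_4$$
in degree $r$. We may assume $\sqrt\delta\le r^{-2}$. On $C$, every term lies between $0$ and $3$. Markov's inequality for convex bodies [21] and Taylor's formula then bound the third derivatives of $u\sigma_1$ and $v\sigma_2$ by $O(r^6)$ on the square $|u|,|v|\le2\sqrt\delta$. The second derivatives of $\sigma_1$ and $\sigma_2$ are therefore $O(r^6)$ there.

Put $\varphi_i(h)=\sigma_i(\delta/2+h,\delta/2-h)$ for $i=1,2$. On this line, $\alpha-f=\frac32\delta^2-4h^2$, so $\varphi_i(0)\le3\delta$. Since $\varphi_i(\pm\sqrt\delta)\ge0$, it follows that $|\varphi_i'|=O(r^6\sqrt\delta)$ on $[-\delta,\delta]$. Add the representations at $h=\delta$ and $h=-\delta$, and drop the nonnegative terms:
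$$-5\delta^2\ge\delta\big(\varphi_1(\delta)-\varphi_1(-\delta)\big)-\delta\big(\varphi_2(\delta)-\varphi_2(-\delta)\big)\ge-O(r^6)\,\delta^{5/2}.$$
This proves the assertion.

The last example shows that the level set $\{f=\alpha\}$ can be much easier to exclude than the set $\{f\ge\alpha\}$.

**Example 3.4.** Let $f=-2uv$ on the quarter disc described by $u$, $v$, $1-u^2-v^2$, so that $f^*=0$. With $k=2v/\varepsilon$ we have, modulo $f-\varepsilon$,
$$-1\equiv u\Big(\frac{k+1}2\Big)^2+\frac{2v}\varepsilon\Big(\frac{u(k-1)}2\Big)^2 .$$
Thus $r(\varepsilon)\le5$ for all $\varepsilon>0$. The functional of Example 2.2 is also nonnegative on $(1-u^2-v^2)p^2$. Hence an identity (2) in which $q$ is a sum of squares must have degree greater than $(\log(1/\varepsilon)-11)/24$.

Two quantitative questions remain. We do not know whether the factor $\log m$ between Theorems 1.1 and 2.1 is necessary, and we have not determined the true size of the additive constant in (4).
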